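\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title{Multiple equilibria in a queue with heterogeneous earliness, tardiness and waiting costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider a Poisson number of customers who choose their arrival times to a single exponential server that is always open. Everyone would like to arrive at time zero, and pays linear costs for arriving early, for waiting and for entering service late. Sherzer and Kerner showed that the symmetric equilibrium is unique when all customers have the same cost coefficients, and proposed heterogeneous customers for further study. We show that uniqueness fails with three classes of customers. One class can pay arbitrarily many times more in one equilibrium than in another, while the other two classes save at most an arbitrarily small fraction of their costs. With $3k$ classes there are at least $3^k$ equilibria with distinct cost vectors, for a nonempty open set of parameters. The examples use large populations and tardiness coefficients that are exponential in the population size. They have no fluid counterpart: in the fluid model the equilibrium costs are unique for any number of classes. The stochastic model with two classes remains open.
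\end{abstract}

\section{Introduction}

People who share a queue often share a preferred time, but they seldom agree on the price of missing it. At a security gate in the morning, one employee cannot afford to be late under any circumstances, a second merely dislikes it, and a third mainly hates standing in line. Each of them decides when to show up by anticipating what the others will do. An operator who knows their preferences would like to predict the resulting congestion and its cost to each group. An equilibrium model gives such a prediction only if its equilibria agree with one another.

Sherzer and Kerner~\cite{SK} modelled this decision with three linear costs: earliness, tardiness and waiting. For identical customers and unrestricted arrival times, their Theorem~1 states that the symmetric Nash equilibrium is unique. In their conclusions they name homogeneity as a limitation, and suggest that heterogeneous customers be studied through the fluid model, the stochastic model being too complicated. In this study we ask how far their uniqueness theorem extends. We keep the Poisson population, the exponential server, the common preferred time and the linear costs. The only change is that the three cost coefficients depend on the customer's class.

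We find that the theorem fails for three classes, and by an unbounded margin. For every small $\eps>0$ we give an explicit family of three-class games whose large members have at least three equilibria. Passing from one of them to another multiplies the cost of one class by more than $1/(7\eps)$, and lowers no other cost by more than a factor $1+7\eps$ (Theorem~\ref{thm:three}). With $3k$ classes we obtain at least $3^k$ equilibria with distinct cost vectors, and they survive small changes of all the parameters (Theorem~\ref{thm:many}). These are worst-case results. The populations are large, and the tardiness coefficients are exponential in their size.

Two statements do hold for any number of classes, and they delimit the examples. In the stochastic model no equilibrium is strictly better than another for every class (Proposition~\ref{prop:pareto}). Thus the factor $1+7\eps$ cannot be replaced by a number below $1$. In the fluid model all equilibria have the same costs (Proposition~\ref{prop:fluid}). Thus the multiplicity is caused by randomness, and the fluid model cannot approximate all stochastic equilibrium costs within any universal factor.

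Section~\ref{sec:motivation} explains the mechanism and reviews earlier work. Section~\ref{sec:models} defines the two models, and Section~\ref{sec:general} proves the two general statements. The three-class example is in Section~\ref{sec:three}, and the example with many classes is in Section~\ref{sec:many}. Section~\ref{sec:conclusions} lists what is left open.

\section{Motivation and literature review}\label{sec:motivation}

We first describe informally why several equilibria can coexist, and then compare our results with those already known.

\subsection{Motivation}

In the model of~\cite{SK}, a customer who arrives before time $0$ cares about the mean of her waiting time, and also about its upper tail, which determines her tardiness. Classes that weigh these two quantities differently need not agree on which of two queues is worse. Our example is built on this disagreement.

Suppose that an expected amount $vn$ of work arrives $yn$ time units before $0$, where $v<y$. The probability that it is unfinished at time $0$ is roughly $\exp\{-n(\sqrt y-\sqrt v)^2\}$. A customer with tardiness coefficient $e^{n\theta^2}$ is therefore willing to queue behind this work only if $\sqrt v\le\sqrt y-\theta$. One may think of $\theta$ as her caution. A crowd of size $v$ and caution $\theta$ arrives at $y=(\sqrt v+\theta)^2$. Behind it there is room for
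\[
(\sqrt v+\theta-\theta')^2-v=2(\theta-\theta')\sqrt v+(\theta-\theta')^2
\]
customers of lower caution $\theta'$. Hence \emph{a larger crowd leaves more room behind it}.

Now take a tiny and extremely cautious class~1, a large and moderately cautious class~2, and a less cautious class~3 that strongly dislikes waiting. If classes 1 and 2 arrive as one crowd, all of class~3 fits behind them, close to time $0$, and pays little. Suppose instead that a few class~3 customers arrive ahead of everyone. Their presence alarms class~1, which moves earlier and separates from class~2. The crowd is now smaller, and the room behind it no longer suffices for class~3. Some of its members must then arrive ahead of everyone, as we supposed. Since members of a class pay equally in equilibrium, all of class~3 now pays for a long earliness. This paragraph is only a guide, and the proofs do not rely on it.

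\subsection{Literature review}

The game of choosing an arrival time to a stochastic queue goes back to Glazer and Hassin~\cite{GH}, whose customers pay only for waiting. Haviv and Ravner~\cite{HR} survey the field. Tardiness costs in a stochastic queue were treated by Haviv~\cite{Haviv} and by Juneja and Shimkin~\cite{JS}. The latter proved that the equilibrium is unique and converges to the fluid equilibrium. Breinbjerg~\cite{Br} extended uniqueness of the symmetric equilibrium to general service times and nonlinear utilities. Sherzer and Kerner~\cite{SK} added the earliness cost, and theirs is the work closest to ours. In all of these studies the customers are identical. Ravner and Sakuma~\cite{RS} considered a stochastic queue with two types of customers. Their types hold different beliefs about the service rate and pay only for waiting, whereas our classes hold the same correct beliefs and differ in their costs.

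Heterogeneous costs have been studied mainly in fluid models, where the typical conclusion is uniqueness. Jain, Juneja and Shimkin~\cite{JJS} found the unique equilibrium of the multiclass concert queue. For Vickrey's bottleneck~\cite{Vickrey}, Lindsey~\cite{Lindsey} proved existence and uniqueness for several classes with continuous schedule costs, under a bound on the slope of these costs. Bar-Gera, Boyles and Ravner~\cite{BBR} did so for a monotone continuum of types. Proposition~\ref{prop:fluid} is the analogue of Lindsey's result for the present cost function. We prove it by a standard comparison argument, and include it for contrast.

Multiple equilibria are known in several neighbouring games. They occur when each user controls a positive share of the traffic~\cite{Silva}, and when service is deterministic and waiting is free~\cite{GHR}. They also occur when two customers who face opening and closing times may act asymmetrically~\cite[Example~2]{HR}. A fluid network of two queues can have a convex set of equilibria, all with the same social cost~\cite{BJ}. None of these features is present here. We know of no earlier example of distinct equilibrium costs at a single first-come first-served queue with a Poisson population, common beliefs and linear costs with positive coefficients.

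\section{The models}\label{sec:models}

We define the multiclass versions of the two unconstrained models of~\cite{SK}. Time is measured so that the service rate is $1$.

\subsection{The stochastic model}

A single server is always open and serves in order of arrival. Service times are independent and exponential with mean $1$. There are finitely many classes, and their sizes are independent Poisson variables with means $\lambda_i$. Class $i$ pays $\alpha_i$ per unit of waiting, $\beta_i$ per unit of earliness and $\gamma_i$ per unit of tardiness (these are $\alpha,\beta_1,\beta_2$ in~\cite{SK}). A \emph{game} is a list of positive parameters $(\lambda_i,\alpha_i,\beta_i,\gamma_i)$.

A \emph{profile} assigns to each class a finite atomless measure $M_i$ on $\mathbb R$ with compact support. Its total mass is denoted by $m_i$. If class $i$ uses the arrival distribution $F_i$, then $M_i=\lambda_iF_i$. Put $M=\sum_iM_i$ and $M(t)=M(-\infty,t]$. A tagged customer sees the other arrivals as a Poisson process with mean measure $M$.

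Let $N(t)$ and $W(t)$ be the number of customers and the workload in the system at time $t$. Define
\[
p_0(t)=\PP(N(t)=0),\qquad w(t)=\E W(t)=\E N(t),\qquad L(t)=\E\,(t+W(t))^+ .
\]
With $t^-=\max\{-t,0\}$, the expected cost of arriving at $t$ is
\begin{equation}\label{eq:cost}
C_i(t)=\beta_it^-+\alpha_iw(t)+\gamma_iL(t).
\end{equation}
A profile is an \emph{equilibrium} with cost vector $c=(c_i)$ if, for every $i$, we have $m_i=\lambda_i$ and
\begin{equation}\label{eq:eq}
C_i(t)\ge c_i\ \text{ for all }t,\qquad C_i(t)=c_i\ \text{ for }t\in\supp M_i .
\end{equation}
Excluding atoms loses nothing, since it is better to arrive just before an atom than to join it. Compact support loses nothing either, since $C_i(t)\to\infty$ as $|t|\to\infty$.

Let $S[s,t]$ be the work that arrives during $[s,t]$. We use the standard identities
\begin{equation}\label{eq:W}
t+W(t)=\sup_{s\le t}\{s+S[s,t]\},\qquad w(t)=M(t)-\int_{-\infty}^t(1-p_0(s))\,ds .
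\end{equation}
They show that $L$ is nondecreasing, that $L(t)\ge t^+$, and that $w$ and $L$ change by at most $M[s,t]+t-s$ between $s$ and $t$. Let $Y$ be a compound Poisson process with rate $1$ and exponential jumps of mean $1$. Reading time backwards from a fixed $t$ gives
\begin{equation}\label{eq:Y}
t+W(t)\overset{d}{=}\sup_{s\le t}\{s+Y(M[s,t])\}.
\end{equation}

\begin{lem}\label{lem:cont}
Let the measures $M^\nu$ converge weakly to $M$. Suppose that they have uniformly bounded densities and are supported in a common compact interval. Then $w^\nu\to w$ and $L^\nu\to L$ uniformly on compact sets.
\end{lem}
\begin{proof}
Fix $t$ and use the same $Y$ in~\eqref{eq:Y} for all $\nu$. The arrival epochs are the generalized inverses of $s\mapsto M^\nu[s,t]$ at the jump times of $Y$. Almost surely these jump times avoid the countably many levels at which $s\mapsto M[s,t]$ is flat. Then the number of epochs is eventually constant, the epochs converge, and so does the supremum. The workloads are dominated by $Y(\sup_\nu M^\nu(\mathbb R))$, so $w^\nu(t)\to w(t)$ and $L^\nu(t)\to L(t)$. The functions are uniformly Lipschitz, so the convergence is locally uniform.
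\end{proof}

The next lemma says that the server cannot often be idle while the mean queue is long.

\begin{lem}\label{lem:idle}
If $M$ has a bounded density, then $\int_{-\infty}^tp_0(s)w(s)\,ds\le M(t)$ for all $t$.
\end{lem}
\begin{proof}
Let $r$ be the density. The forward equations give, almost everywhere,
\[
w'=r-(1-p_0),\qquad (\E N^2)'=r(2w+1)-2w+(1-p_0).
\]
Hence $(\operatorname{Var}N)'=r+(1-p_0)-2p_0w$. Integrate, and use $\operatorname{Var}N(t)\ge0$ and $\int_{-\infty}^t(1-p_0)\le M(t)$.
\end{proof}

\subsection{The fluid model}

In the fluid model the work arriving during $[s,t]$ is exactly $M[s,t]$. Thus
\[
w(t)=\sup_{s\le t}\{M[s,t]-(t-s)\},\qquad L(t)=(t+w(t))^+ .
\]
We have $dw=dM-dt+dI$, where the idleness measure $I$ is nonnegative and is carried by $\{w=0\}$. Costs and equilibria are again defined by~\eqref{eq:cost} and~\eqref{eq:eq}. For fixed $t$, the cost of every class is now a strictly increasing function of the single number $w(t)$.

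\section{The case with arbitrary classes}\label{sec:general}

In this section we record what remains of uniqueness in each model when the classes are unrestricted.

\subsection{Stochastic model}

The coupling idea behind Theorem~1 of~\cite{SK} gives the following statement. For one class it is uniqueness of the equilibrium cost.

\begin{prop}\label{prop:pareto}
If $c$ and $c'$ are cost vectors of two equilibria of a stochastic game, then $c_i\ge c'_i$ for some class $i$.
\end{prop}
\begin{proof}
The function $M(t)-M'(t)$ is continuous and vanishes for large $|t|$. If its maximum is positive, let $t$ be its first maximizer. Otherwise let $t=\max\supp M$, where it equals its maximum $0$. In both cases $t\in\supp M_i$ for some $i$, and $M[s,t]\ge M'[s,t]$ for all $s\le t$. By~\eqref{eq:Y}, $w(t)\ge w'(t)$ and $L(t)\ge L'(t)$, where primes refer to the second equilibrium. Hence $c_i=C_i(t)\ge C'_i(t)\ge c'_i$.
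\end{proof}

\subsection{Fluid model}

\begin{prop}\label{prop:fluid}
All equilibria of a fluid game have the same cost vector.
\end{prop}
\begin{proof}
Take two equilibria, the second marked by primes. By symmetry it suffices to show that $P=\{i:c_i>c'_i\}$ is empty. Suppose that it is not. Let $\lambda_P=\sum_{i\in P}\lambda_i$, and let $U=\{w>w'\}$, a bounded open set.

If $t\in U\cap\supp M_i$, then $c_i=C_i(t)>C_i'(t)\ge c_i'$, so $i\in P$. Hence $M(U)\le\lambda_P$. If $i\in P$ and $t\in\supp M'_i$, then $C_i(t)\ge c_i>c'_i=C'_i(t)$, so $t\in U$. Hence the nonempty compact set $K=\bigcup_{i\in P}\supp M'_i$ lies in $U$, and $M'(K)\ge\lambda_P$.

The function $w-w'$ vanishes at both ends of every component of $U$, and $I(U)=0$. Therefore $M(U)=M'(U)+I'(U)$. Together with the two inequalities above, this gives $I'(U)=0$ and $M'(U\setminus K)=0$. So $w-w'$ is positive and nondecreasing just to the left of the right endpoint of a component of $U$. This is impossible, since it vanishes at that endpoint.
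\end{proof}

\section{The case with three classes}\label{sec:three}

From here on we deal only with the stochastic model. Fix $0<\eps\le10^{-3}$, and put
\[
h=\eps^3,\qquad \delta=\eps^4,\qquad \kappa=2\eps+\eps^2+\tfrac12\eps\delta^2 .
\]
For a positive integer $n$, let $G_n$ be the following game.
\[
\begin{array}{c|cccc|c}
i&\lambda_i&\alpha_i&\beta_i&\gamma_i&\theta_i\\ \hline
1&\delta^2n&1/n&1&\exp(n\theta_1^2)&1+3\eps-\delta\\
2&n&1/n&1&\exp(n\theta_2^2)&3\eps\\
3&\kappa n&hn&1&\exp(n\theta_3^2)&2\eps
\end{array}
\]

\begin{thm}\label{thm:three}
For all sufficiently large $n$, the game $G_n$ has three equilibria whose cost vectors $c,c',c''$ satisfy
\[
c_3<7\eps n<c'_3<c''_3,\qquad c_3''>n,\qquad c_i\le(1+7\eps)\,c''_i\quad(i=1,2).
\]
\end{thm}

The proof needs some definitions and lemmas. The plan is to prescribe the cost of class~3, let its size adjust, and show that this size is not monotone in the prescribed cost.

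\subsection{Relaxed equilibria}

Consider any game, and declare a set $J$ of its classes \emph{free}. A \emph{relaxed equilibrium} is a profile, together with numbers $c_i\ge0$, such that:
\begin{itemize}
\item condition~\eqref{eq:eq} holds for every class;
\item each $M_i$ has a density bounded by $R_i=2+\beta_i/\alpha_i$;
\item $m_i=\lambda_i$ for $i\notin J$.
\end{itemize}
The mass of a free class is arbitrary, and may be zero. By~\eqref{eq:cost}, and by $c_i\le C_i(0)$, a relaxed equilibrium satisfies
\begin{equation}\label{eq:apriori}
\supp M_i\subseteq\Big[-\frac{c_i}{\beta_i},\frac{c_i}{\gamma_i}\Big],\quad
m_i\le R_ic_i\Big(\frac1{\beta_i}+\frac1{\gamma_i}\Big),\quad
c_i\le(\alpha_i+\gamma_i)M(\mathbb R).
\end{equation}

We call the game \emph{switching}, with thresholds $0=\ell_j^0<\ell_j^1<\ell_j^2<\ell_j^3$ for $j\in J$, if the following holds. In every relaxed equilibrium with $c_j\le\ell_j^3$ for all $j\in J$, each free class $j$ satisfies
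\begin{equation}\label{eq:switch}
m_j<\lambda_j\ \text{ if }c_j\in\{\ell_j^0,\ell_j^2\},\qquad
m_j>\lambda_j\ \text{ if }c_j\in\{\ell_j^1,\ell_j^3\}.
\end{equation}
The condition at $\ell_j^0=0$ always holds, by~\eqref{eq:apriori}.

\begin{lem}\label{lem:fixed}
For every $\sigma\in\{1,2,3\}^J$, a switching game has an equilibrium with $\ell_j^{\sigma_j-1}<c_j<\ell_j^{\sigma_j}$ for all $j\in J$.
\end{lem}
\begin{proof}
We use the theorem of Fan and Glicksberg~\cite{Fan,Gl}. It states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided that its graph is closed and its values are nonempty and convex.

Put $\bar m=\sum_{i\notin J}\lambda_i+\sum_{j\in J}R_j\ell_j^3(1/\beta_j+1/\gamma_j)$. Put $\bar c_j=\ell_j^3$ for $j\in J$, and $\bar c_i=\beta_i\lambda_i+(\alpha_i+\gamma_i)\bar m$ for $i\notin J$. Choose $D$ larger than all the numbers $\bar c_i/\beta_i$ and $\bar c_i/\gamma_i$. Let $X_i$ be the set of densities $0\le r_i\le R_i$ on $[-D,D]$, with $\int r_i=\lambda_i$ required if $i\notin J$. It is nonempty, convex and weakly compact in $L^2[-D,D]$. Let $B_j=[\ell_j^{\sigma_j-1},\ell_j^{\sigma_j}]$ and $s_j=(-1)^{\sigma_j+1}$.

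Given $(r,c)\in\prod_iX_i\times\prod_{j\in J}B_j$, compute $C_i$ and $m_i$ from $r$. Map $(r,c)$ to the set of all $(\tilde r,\tilde c)$ such that:
\begin{itemize}
\item for $i\notin J$, $\tilde r_i$ minimizes $\int C_i\tilde r_i$ over $X_i$;
\item for $j\in J$, $\tilde r_j$ minimizes $\int(C_j-c_j)\tilde r_j$ over $X_j$;
\item for $j\in J$, $\tilde c_j$ maximizes $s_j(\lambda_j-m_j)\tilde c_j$ over $B_j$.
\end{itemize}
The objectives are linear, and they are jointly continuous by Lemma~\ref{lem:cont}. So there is a fixed point.

At the fixed point each density fills the cheapest times first. That is, for every $i$ there is a number $c_i$, the given one if $i\in J$, such that almost everywhere in $[-D,D]$ we have $r_i=R_i$ where $C_i<c_i$, and $r_i=0$ where $C_i>c_i$. The second property implies $M(\mathbb R)\le\bar m$. For $i\notin J$ we then have $C_i\le\bar c_i$ on $[-\lambda_i,0]$. Since $R_i>1$, this forces $c_i\le\bar c_i$. Consequently $C_i(t)>c_i$ for $|t|\ge D$ and all $i$.

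Suppose that the open set $\{C_i<c_i\}$ has a component $(s,t)$. On this component $w$ increases at rate at least $R_i-1$, so $C_i$ increases at rate at least $\alpha_i(R_i-1)-\beta_i>0$. This contradicts $C_i(s)=c_i$. Thus~\eqref{eq:eq} holds, and the fixed point is a relaxed equilibrium.

By~\eqref{eq:switch}, the number $s_j(\lambda_j-m_j)$ is positive if $c_j$ is the lower endpoint of $B_j$, and negative if $c_j$ is the upper endpoint. In neither case would $c_j$ be a maximizer. So $c_j$ is an interior maximizer, which means that $m_j=\lambda_j$.
\end{proof}

\subsection{Tardiness in a large population}

Consider a sequence of profiles, indexed by $n\to\infty$, with $M(\mathbb R)=O(n)$. Let
\[
A(x)=M(-nx)/n
\]
be the scaled mass that arrives before time $-nx$. For $\theta>0$, we call a fixed number $x>\theta^2$ \emph{$\theta$-safe} if there is $\eta>0$ such that, for all large $n$,
\[
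A(x)-A(y)\le(\sqrt y-\theta)^2-\eta\qquad\text{for all }y\ge x .
\]

\begin{lem}\label{lem:ld}
\textup{(a)} If $x$ is $\theta$-safe, then $e^{n\theta^2}L(-nx)\to0$.

\noindent\textup{(b)} If $e^{n\theta^2}L(\tau_n)=O(n)$, then $M(-ny,\tau_n]/n\le(\sqrt y-\theta)^2+o(1)$, uniformly in $y\ge\theta^2$.
\end{lem}
\begin{proof}
We have $\E e^{\zeta Y(m)}=\exp\{m\zeta/(1-\zeta)\}$ for $\zeta<1$. For $0<m<u$ take $\zeta=1-\sqrt{m/u}$ and use $v^+\le e^{\zeta v}/\zeta$. This gives
\begin{equation}\label{eq:chernoff}
\E(Y(m)-u)^+\le\sqrt u\,e^{-(\sqrt u-\sqrt m)^2}\qquad\text{whenever }\sqrt u-\sqrt m\ge1,
\end{equation}
the case $m=0$ being trivial.

(a) Since $A$ is bounded, there is $\eta'>0$ such that $\sqrt{A(x)-A(y)}\le\sqrt y-\theta-\eta'$ for all $y\ge x$ and all large $n$. Split the supremum in~\eqref{eq:W} into unit intervals. With $u_k=nx+k$ and $v_k=M[-u_k-1,-nx]$ we get
\[
L(-nx)\le\sum_{k\ge0}\E(Y(v_k)-u_k)^+,\qquad \sqrt{u_k}-\sqrt{v_k}\ge(\theta+\eta')\sqrt n-1 .
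\]
By~\eqref{eq:chernoff}, the terms with $u_k\le n^2$ add up to $O(n^3)\exp\{-((\theta+\eta')\sqrt n-1)^2\}$. In the other terms $v_k\le u_k/4$ for large $n$, and they add up to $O(ne^{-n^2/4})$. Both sums are $o(e^{-n\theta^2})$.

(b) Fix $y>\theta^2$. If the bound fails for this $y$, then $M(-ny,\tau_n]\ge nv$ along a subsequence, for some $v$ with $(\sqrt y-\theta)^2<v<y$. Choose $y'>y$ with $\sqrt{y'}-\sqrt v<\theta$. By~\eqref{eq:W}, for large $n$ in the subsequence,
\[
L(\tau_n)\ge\E(Y(nv)-ny)^+\ge\PP(Y(nv)\ge ny').
\]
The variable $Y(nv)$ is a sum of $n$ independent copies of $Y(v)$. Cram\'er's theorem~\cite[Section~2.2]{DZ} states that
\[
\frac1n\log\PP(Y(nv)\ge ny')\to-\sup_{0\le\zeta<1}\Big\{\zeta y'-\frac{v\zeta}{1-\zeta}\Big\}=-(\sqrt{y'}-\sqrt v)^2 .
\]
The limit exceeds $-\theta^2$, which contradicts the assumption. For uniformity, note that the left side of the bound is bounded and nondecreasing in $y$, while $(\sqrt y-\theta)^2$ is continuous and tends to infinity. So it suffices to apply the bound on a fine finite grid.
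\end{proof}

\subsection{The size of class 3 at three cost levels}\label{sec:levels}

Let class~3 be the only free class of $G_n$, and put
\[
b=(1+3\eps)^2,\qquad a=\big(\sqrt{1+\delta^2}+3\eps\big)^2,\qquad z=b+4h\delta .
\]
These numbers satisfy $1<b<a<1+7\eps$ and
\begin{equation}\label{eq:ab}
(\sqrt b-\theta_1)^2=\delta^2,\qquad(\sqrt b-\theta_2)^2=1,\qquad(\sqrt a-\theta_2)^2=1+\delta^2 .
\end{equation}
The thresholds of class~3 will be $0$, $7\eps n$, $zn$ and $5n$.

In Lemmas~\ref{lem:bounds}--\ref{lem:small} we consider any sequence of relaxed equilibria of $G_n$ with $c_3\le5n$, where $n$ runs through an infinite set. For use in Section~\ref{sec:many} we allow $M$ to include a \emph{background} measure $M_0$ of additional arrivals. For each $n$ it has a bounded density and compact support, and its mass is $O(1)$. All error terms refer to $n\to\infty$ with $\eps$ fixed. For $i=1,2,3$, let $t_i=\max\supp(M_1+\dots+M_i)$.

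\begin{lem}\label{lem:bounds}
For large $n$ we have $M(\mathbb R)\le12n$, and $c_i\le26n$ and $\gamma_iL(t_i)\le26n$ for $i=1,2,3$. Moreover, uniformly in $y\ge\theta_i^2$,
\begin{equation}\label{eq:quota}
M(-ny,t_i]/n\le(\sqrt y-\theta_i)^2+o(1).
\end{equation}
\end{lem}
\begin{proof}
By~\eqref{eq:apriori}, $m_3\le(10+o(1))n$, which gives the first bound. For $i=1,2$ it follows that $\alpha_iw\le12$, and that $25$ is $\theta_i$-safe. Hence $c_i\le C_i(-25n)\le26n$ by Lemma~\ref{lem:ld}(a). Each $t_i$ lies in the support of a class $l\le i$, and so $\gamma_iL(t_i)\le\gamma_lL(t_i)\le c_l\le26n$. Now~\eqref{eq:quota} is Lemma~\ref{lem:ld}(b).
\end{proof}

To prove a statement for all large $n$, it is enough to prove it along some subsequence of every subsequence. We may therefore assume that $c_1/n\to x_1$ and $c_2/n\to x_2$. By~\eqref{eq:apriori}, if $y>x_i$ and $n$ is large, then all of class $i$ arrives after time $-ny$.

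\begin{lem}\label{lem:crowd}
Let $i\in\{1,2\}$.
\begin{enumerate}
\item[\textup{(i)}] If $x$ is $\theta_i$-safe, then $x_i\le x$.
\item[\textup{(ii)}] $x_i\ge b$, and $\max\{x_1,x_2\}\ge a$.
\item[\textup{(iii)}] If $x<x_i$, then classes $1,\dots,i$ have mass $o(n)$ after time $-nx$.
\item[\textup{(iv)}] If $c_3\le7\eps n$ along the sequence, then $x_1\le x_2=a$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) By Lemma~\ref{lem:ld}(a), $c_i\le C_i(-nx)=nx+O(1)$.

(ii) If $y>\max\{x_i,\theta_i^2\}$, then all of class $i$ arrives in $(-ny,t_i]$. By~\eqref{eq:quota} and~\eqref{eq:ab}, $y\ge b$. Since $\theta_i^2<b$, we get $x_i\ge b$. If $y>\max\{x_1,x_2\}$, then both classes arrive in $(-ny,t_2]$, and the same two formulas give $y\ge a$.

(iii) We may assume that $x>\theta_i^2$. Suppose that $M(-nx,t_i]\ge2\eta n$ along a subsequence, with $\eta>0$. By~\eqref{eq:quota}, $A(x)-A(y)+2\eta\le(\sqrt y-\theta_i)^2+o(1)$ uniformly in $y\ge x$. So $x$ is $\theta_i$-safe along the subsequence, contrary to~(i).

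(iv) Class~3 does not arrive before $-7\eps n$. For $x>a$ we thus have $A(x)\le1+\delta^2+o(1)$, so $x$ is $\theta_2$-safe by~\eqref{eq:ab}. Hence $x_2\le a$. For $x>x_2\ge b$ we have $A(x)\le\delta^2+o(1)$, so $x$ is $\theta_1$-safe. Hence $x_1\le x_2$, and~(ii) gives $x_2=a$.
\end{proof}

The next lemma shows that the low cost $7\eps n$ already attracts more than $\lambda_3$ customers of class~3.

\begin{lem}\label{lem:large}
If $c_3=7\eps n$ along the sequence, or $c_3=5n$ along the sequence, then $m_3>\lambda_3$ for all large $n$.
\end{lem}
\begin{proof}
Suppose that $m_3\le\kappa n$ along a subsequence. In each case we show that $\int p_0w>12n$, which contradicts Lemmas~\ref{lem:idle} and~\ref{lem:bounds}.

\emph{Case 1: $c_3=7\eps n$.} Since $\sqrt{1+\delta^2}>1+\delta^2/4$,
\[
(\sqrt a-\theta_3)^2=1+\delta^2+2\eps\sqrt{1+\delta^2}+\eps^2>1+\delta^2+\kappa .
\]
Also $a-6\eps>1+\delta^2$. We can thus fix $a'<a$ such that
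\begin{equation}\label{eq:aprime}
(\sqrt{a'}-\theta_3)^2>1+\delta^2+\kappa,\qquad a'-6\eps>1+\delta^2 .
\end{equation}
By Lemma~\ref{lem:crowd}(iii) and~(iv), the total mass that arrives after $-a'n$ is at most $\kappa n+o(n)$.

We claim that $3\eps$ is $\theta_3$-safe. For $3\eps\le y\le a'$ we have $A(3\eps)-A(y)\le\kappa+o(1)$, while
\[
(\sqrt y-\theta_3)^2\ge(\sqrt{3\eps}-2\eps)^2>2.5\,\eps>\kappa .
\]
For $y\ge a'$ we use $A(3\eps)\le1+\delta^2+\kappa+o(1)$ and~\eqref{eq:aprime}. This proves the claim. As $L$ is nondecreasing, $\gamma_3L\to0$ uniformly on the interval $T=[-6\eps n,-3\eps n]$. The inequality $C_3\ge7\eps n$ then gives
\[
w(t)\ge\eps/h-o(1)=\eps^{-2}-o(1)\qquad(t\in T).
\]

We next bound the time for which the server is busy during $T$. Let $S_0$ be the work that arrives before $-a'n$, and let $S_1$ be the remaining work. The busy time is at most $(S_0-(a'-6\eps)n)^++S_1$. The variable $S_0$ has mean at most $(1+\delta^2)n+O(1)$ and variance $O(n)$. By~\eqref{eq:aprime}, the first term therefore has mean $o(n)$. Since $\E S_1\le\kappa n+o(n)$, for large $n$ we obtain
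\[
\int_Tp_0\ge(3\eps-\kappa-o(1))n\ge\eps n/2 .
\]
Hence $\int_Tp_0w\ge(1/(2\eps)-o(1))n>12n$.

\emph{Case 2: $c_3=5n$.} Here $M(\mathbb R)\le1.01n$ for large $n$, so $2$ is $\theta_3$-safe. On $T=[-4n,-2n]$ the inequality $C_3\ge5n$ gives $w\ge1/h-o(1)$. The expected busy time is at most $M(\mathbb R)$, so $\int_Tp_0\ge0.99n$. Again $\int_Tp_0w>12n$.
\end{proof}

In contrast, the cost $zn$, which is far higher than $7\eps n$, attracts fewer than $\lambda_3$ customers.

\begin{lem}\label{lem:small}
If $c_3=zn$ along the sequence, then $m_3<\lambda_3$ for all large $n$.
\end{lem}
\begin{proof}
Put $b'=b+3\delta^2$. Since $\delta=\eps h$, we have $b<b'<b+h\delta<z$.

\emph{Step 1: class 3 is sparse before time $-bn$.} If $t\le-bn$ lies in $\supp M_3$, then $bn+hnw(t)\le zn$, that is, $w(t)\le4\delta$. The density of $M$ is $dw/dt+1-p_0$, and $1-p_0\le w$. On the set $\{w\le4\delta\}$ the derivatives of $w$ and of $\min\{w,4\delta\}$ agree almost everywhere, and off this set the latter derivative is zero. Integrating the density over this set gives
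\begin{equation}\label{eq:sparse}
M_3[-ny,-bn]\le4\delta+4\delta(y-b)n\qquad(y\ge b).
\end{equation}
Class~3 does not arrive before $-zn$. Taking $y=z$, we get
\begin{equation}\label{eq:front}
M_3(-\infty,-bn]\le16h\delta^2n+4\delta .
\end{equation}

The function $(\sqrt y-\theta_2)^2$ is convex in $y$. At $y=b$ its value is $1$ and its slope is $1/\sqrt b>\frac12+4\delta$. Since class~2 has mass $n$, \eqref{eq:sparse} gives, uniformly in $b\le x\le y$,
\begin{equation}\label{eq:window}
A(x)-A(y)\le(\sqrt y-\theta_2)^2-\frac{y-b}2+\frac{M_1[-ny,-nx]}n+o(1).
\end{equation}
Class~1 has mass $\delta^2n$, and $(y-b)/2\ge\frac32\delta^2$ for $y\ge b'$. So $b'$ is $\theta_2$-safe, and $x_2\le b'$.

\emph{Step 2: class 1 is pushed earlier, namely $x_1>b'$.} Since $b'$ is $\theta_2$-safe and $\gamma_3\le\gamma_2$, we have $\gamma_3L(-b'n)\to0$. The inequality $C_3\ge zn$ thus gives, uniformly on $T=[-zn,-(b+h\delta)n]$,
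\[
w(t)\ge g(t)-o(1),\qquad\text{where } g(t)=\frac{z+t/n}{h}.
\]
On $T$ we have $0\le g\le3\delta$, and $\int_Tg=\frac92h\delta^2n$. By Lemma~\ref{lem:idle} and~\eqref{eq:W},
\[
\tfrac92h\delta^2n\le\int_Tp_0w+3\delta\int_T(1-p_0)+o(n)\le(1+3\delta)\,nA(b+h\delta)+o(n).
\]
Hence $A(b+h\delta)\ge4.4\,h\delta^2$ for large $n$.

Suppose that $x_1\le b'$. Then classes 1 and 2 arrive entirely after $-(b+h\delta)n$, and only the background can arrive before $-zn$. Therefore
\[
M(-zn,t_1]/n\ge\delta^2+4.4\,h\delta^2-o(1).
\]
On the other hand $\sqrt z\le\sqrt b+2h\delta$, so that
\[
(\sqrt z-\theta_1)^2\le\delta^2(1+2h)^2<\delta^2+4.1\,h\delta^2 .
\]
The last two displays contradict~\eqref{eq:quota}.

\emph{Step 3: class 2 moves later, namely $x_2=b$.} By Step~2 and Lemma~\ref{lem:crowd}(iii), class~1 has mass $o(n)$ after $-b'n$. Fix $x\in(b,b')$. For $x\le y\le b'$, the right side of~\eqref{eq:window} is at most $(\sqrt y-\theta_2)^2-(x-b)/2+o(1)$. For $y\ge b'$ it is at most $(\sqrt y-\theta_2)^2-\delta^2/2+o(1)$. So every such $x$ is $\theta_2$-safe, and Lemma~\ref{lem:crowd}(i) and~(ii) give $x_2=b$.

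\emph{Step 4: the room behind class 2 is too small.} Fix $y>b$. For large $n$ the interval $(-ny,t_3]$ contains all of class~2. It also contains all of class~3, except for at most the mass in~\eqref{eq:front}. By~\eqref{eq:quota},
\[
1+m_3/n-16h\delta^2\le(\sqrt y-\theta_3)^2+o(1).
\]
Let $n\to\infty$ and then $y\downarrow b$. Since $\sqrt b-\theta_3=1+\eps$ and $16h<\eps/2$,
\[
\limsup_{n\to\infty}m_3/n\le2\eps+\eps^2+16h\delta^2<\kappa .\qedhere
\]
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Take no background. If~\eqref{eq:switch} failed for infinitely many $n$, with the thresholds $0,7\eps n,zn,5n$, it would fail infinitely often at the same one of them. Lemmas~\ref{lem:large} and~\ref{lem:small} rule this out. So $G_n$ is switching for large $n$, and Lemma~\ref{lem:fixed} gives three equilibria with
\[
0<c_3<7\eps n<c_3'<zn<c_3''<5n .
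\]
By construction they are also relaxed equilibria. For $i=1,2$, Lemma~\ref{lem:crowd}(iv) gives $\limsup c_i/n\le a<1+7\eps$, and Lemma~\ref{lem:crowd}(ii) gives $\liminf c''_i/n\ge b>1$. Since $z>1$, all the stated inequalities follow.
\end{proof}

\begin{remark}
Multiplying the three coefficients of class~3 by a common constant does not change the equilibria. As the constant grows, the ratio of the social costs $\sum_i\lambda_ic_i''$ and $\sum_i\lambda_ic_i$ tends to $c_3''/c_3>1/(7\eps)$. So with three classes the ratio between the social costs of two equilibria is also unbounded.
\end{remark}

\begin{remark}
No number is within a factor $(7\eps)^{-1/2}$ of both $c_3$ and $c_3''$. In view of Proposition~\ref{prop:fluid}, this applies in particular to the cost of class~3 in the fluid game with the same parameters.
\end{remark}

\section{The case with many classes}\label{sec:many}

In this section we place several copies of the example, of very different sizes, at the same server. Each copy can be in any of its three states, whatever the states of the others.

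\begin{thm}\label{thm:many}
For every $k\ge1$ and $\rho>1$ there is a nonempty open set of games with $3k$ classes, each of which has at least $3^k$ equilibria with distinct cost vectors. Moreover, there are a set $J$ of $k$ classes and numbers $u_j>0$ with the following property. For each of these games and each $H\subseteq J$, some equilibrium has $c_j>\rho u_j$ for all $j\in H$ and $c_j<u_j$ for all $j\in J\setminus H$.
\end{thm}

We first show that relaxed equilibria are stable under limits.

\begin{lem}\label{lem:closed}
Let $\Gamma^\nu$ be games whose parameters converge to those of a game $\Gamma$, all with the same free classes. Let $(M^\nu,c^\nu)$ satisfy the definition of a relaxed equilibrium of $\Gamma^\nu$, except that each $C_i^\nu$ is replaced by $C_i^\nu+e_i^\nu$. Suppose that $e_i^\nu\ge0$, that $e_i^\nu\to0$ uniformly on compact sets, and that $c_j^\nu$ is bounded for every free class $j$. Then, along a subsequence, the masses and costs converge to those of a relaxed equilibrium of $\Gamma$.
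\end{lem}
\begin{proof}
The first two bounds in~\eqref{eq:apriori} still hold, and the third holds with $e_i^\nu(0)$ added. They show in turn that the masses are bounded, that all the $c_i^\nu$ are bounded, and that the supports lie in a common compact interval. Pass to a subsequence along which $c_i^\nu\to c_i$ and $M_i^\nu\to M_i$ weakly. The masses converge, and $M_i$ has a density bounded by $R_i$. By Lemma~\ref{lem:cont}, $C_i^\nu+e_i^\nu\to C_i$ uniformly on compact sets. Hence $C_i\ge c_i$ and $\int(C_i-c_i)\,dM_i=0$. Since $C_i$ is continuous, this is~\eqref{eq:eq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Fix $\eps\le\min\{10^{-3},1/(7\rho)\}$. We construct by induction a switching game with $3k$ classes, $k$ of them free, in which $\ell_j^2>\rho\ell_j^1$ for every free class $j$. For $k=1$ we take $G_n$ with $n$ large.

Let $\Gamma$ be such a game, and call its classes \emph{old}. Add the three classes of $G_n$, which we call \emph{new} and continue to number $1,2,3$. Let class~3 be free, with thresholds $0,7\eps n,zn,5n$, and keep the old thresholds. We claim that the combined game is switching for large $n$. Otherwise there is a sequence of relaxed equilibria, with $c_j\le\ell_j^3$ for all free $j$, in which the same class violates~\eqref{eq:switch} at the same one of its four thresholds.

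By~\eqref{eq:apriori} the old classes have total mass $O(1)$. They form a background in the sense of Section~\ref{sec:levels}. By Lemmas~\ref{lem:large} and~\ref{lem:small}, the violating class is not class~3, so it is an old class.

We show that the new customers have a vanishing effect on the old ones. Let $W^{\rm old}$ and $W^{\rm new}$ be the workloads that the two groups would create on their own. By~\eqref{eq:W},
\[
\max\{W^{\rm old},W^{\rm new}\}\le W\le W^{\rm old}+W^{\rm new}.
\]
Put $Z=t_3+W^{\rm new}(t_3)$. By Lemma~\ref{lem:bounds}, $\E Z^+\le L(t_3)\le26ne^{-4\eps^2n}\to0$. No new customer arrives after $t_3$, so $t+W^{\rm new}(t)\le\max\{t,Z\}$ for all $t$. For $t\ge0$ this gives $W^{\rm new}(t)\le Z^+$. For $t<0$ it gives $(t+W^{\rm new}(t))^+\le Z^+$. In the latter case, given the number of customers present, $W^{\rm new}(t)$ is a sum of that many unit exponentials $\xi_l$. Since $(t+\sum_l\xi_l)^+\ge\sum_l(t+\xi_l)^+$ and $\E(t+\xi_l)^+=e^t$, we get $e^t\,\E W^{\rm new}(t)\le\E Z^+$. In both cases,
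\[
\E W^{\rm new}(t)\le e^{t^-}\,\E Z^+ .
\]
The new customers therefore raise the cost function of an old class $i$ by an amount between $0$ and $(\alpha_i+\gamma_i)e^{t^-}\E Z^+$. This tends to zero uniformly on compact sets, and Lemma~\ref{lem:closed} applies to the old classes. A violation of~\eqref{eq:switch} consists of an equality and a weak inequality, so it passes to the limit. We obtain a violation in $\Gamma$, which is impossible. This completes the induction.

The same limiting argument, now with $e_i^\nu=0$ and varying parameters, shows that every game close enough to a switching game is switching, with the same thresholds. For each such game Lemma~\ref{lem:fixed} gives $3^k$ equilibria, whose vectors $(c_j)_{j\in J}$ lie in disjoint boxes. For the last statement take $u_j=\ell_j^1$, with $\sigma_j=3$ for $j\in H$ and $\sigma_j=1$ otherwise.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

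We have examined how far the uniqueness theorem of Sherzer and Kerner extends to customers with different cost coefficients. For any number of classes, the fluid costs are unique and no stochastic equilibrium is strictly better than another for everyone. Uniqueness itself fails in the stochastic model with three classes, and no bound on the ratio of equilibrium costs survives. The number of equilibria can grow exponentially with the number of classes. The cause is that an early customer responds to the tail of her waiting time as well as to its mean, a distinction that the fluid model erases.

The results have two limitations. First, we have not settled the case of two classes. Our mechanism uses three different levels of caution, and we know neither a two-class example nor a proof that none exists. Second, the parameters are extreme. The tardiness coefficients are exponential in $n$, and the proof gives no explicit value of $n$. It would be useful to know how much heterogeneity is needed for a second equilibrium to appear, and which equilibrium is reached by customers who learn from day to day.

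\begin{thebibliography}{99}

\bibitem{BJ} A.~Bandyopadhyay and S.~Juneja. Game of arrivals at a two queue network with heterogeneous customer routes. arXiv:2310.18149, 2023.

\bibitem{BBR} H.~Bar-Gera, S.~D. Boyles, and L.~Ravner. Departure time choice with parametric heterogeneity: equilibrium and instability. arXiv:2604.13831, 2026.

\bibitem{Br} J.~Breinbjerg. Equilibrium arrival times to queues with general service times and non-linear utility functions. \emph{European Journal of Operational Research}, 261:595--605, 2017.

\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem{Fan} K.~Fan. Fixed-point and minimax theorems in locally convex topological linear spaces. \emph{Proceedings of the National Academy of Sciences}, 38:121--126, 1952.

\bibitem{GH} A.~Glazer and R.~Hassin. ?/M/1: on the equilibrium distribution of customer arrivals. \emph{European Journal of Operational Research}, 13:146--150, 1983.

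\bibitem{GHR} A.~Glazer, R.~Hassin, and L.~Ravner. A strategic model of job arrivals to a single machine with earliness and tardiness penalties. arXiv:1701.04776, 2017.

\bibitem{Gl} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3:170--174, 1952.

\bibitem{Haviv} M.~Haviv. When to arrive at a queue with tardiness costs? \emph{Performance Evaluation}, 70:387--399, 2013.

\bibitem{HR} M.~Haviv and L.~Ravner. A survey of queueing systems with strategic timing of arrivals. \emph{Queueing Systems}, 99:163--198, 2021.

\bibitem{JJS} R.~Jain, S.~Juneja, and N.~Shimkin. The concert queueing game: to wait or to be late. \emph{Discrete Event Dynamic Systems}, 21:103--138, 2011.

\bibitem{JS} S.~Juneja and N.~Shimkin. The concert queueing game: strategic arrivals with waiting and tardiness costs. \emph{Queueing Systems}, 74:369--402, 2013.

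\bibitem{Lindsey} R.~Lindsey. Existence, uniqueness, and trip cost function properties of user equilibrium in the bottleneck model with multiple user classes. \emph{Transportation Science}, 38:293--314, 2004.

\bibitem{RS} L.~Ravner and Y.~Sakuma. Strategic arrivals to a queue with service rate uncertainty. \emph{Queueing Systems}, 97:303--341, 2021.

\bibitem{SK} E.~Sherzer and Y.~Kerner. When to arrive at a queue with earliness, tardiness and waiting costs. arXiv:1709.03374, 2017.

\bibitem{Silva} H.~E. Silva, R.~Lindsey, A.~de~Palma, and V.~A.~C. van~den Berg. On the existence and uniqueness of equilibrium in the bottleneck model with atomic users. \emph{Transportation Science}, 51:863--881, 2017.

\bibitem{Vickrey} W.~S. Vickrey. Congestion theory and transport investment. \emph{The American Economic Review}, 59:251--260, 1969.

\end{thebibliography}

\end{document}
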